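\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\supc}{\sup{\rm C}}
\newcommand{\supcc}{\sup{\rm cC}}
\newcommand{\supa}{\sup{\rm A}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Least Restrictive Supervisory Control of Modular Discrete-Event Systems using a Broadcasting Coordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Komenda, Masopust, and van Schuppen computed the supremal conditionally controllable sublanguage for a fixed coordinator and a prefix-closed, conditionally decomposable specification, under observer and output control consistency assumptions. Here the coordinator is synthesized as well. It observes the same plant events, but it may broadcast nondeterministically chosen events of its own. We treat two cases: every regular prefix-closed specification, and every regular conditionally decomposable specification, prefix-closed or not, provided that the coordinator observes all shared events. In both cases, if a safe and nonblocking scheme of this kind exists, then a least restrictive one exists, and it can be computed as a finite-state scheme with two broadcast events. No observer or control consistency assumption is needed. In the original setting its behavior contains the supremal conditionally controllable sublanguage. One broadcast event does not suffice, exponential size is unavoidable, and for unrestricted regular specifications the existence of a solution is undecidable.
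\end{abstract}

\section{Introduction}
  The subject of this paper is the joint synthesis of a coordinator and of local supervisors for a modular discrete-event system. The plant is a synchronous product of finite generators in the sense of Ramadge and Wonham \cite{RW89}. In coordination control \cite{KvS08}, each local supervisor sees the events of its own subsystem and the events of a coordinator. The closed loop should be safe, nonblocking, and as large as possible.

  The main theorem of Komenda, Masopust, and van Schuppen \cite[Theorem~22]{KMS10} computes the supremal conditionally controllable sublanguage for a given coordinator. It assumes that the specification is prefix-closed and conditionally decomposable, and that the projections to the coordinator events are observers and output control consistent (OCC). Their conclusion asks for a coordinator that handles blocking and maximal permissiveness together.

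  The assumptions on the projections were weakened in \cite{KMS15,KMS14}. For prefix-closed specifications they were removed by a second supervisor for the coordinator \cite[Theorem~3]{KMS16}, and the relaxed framework of \cite{relaxed,KMS16} gives larger closed loops. Blocking is treated in \cite{KMS15} by a separate coordinator for nonblockingness. Sufficient conditions for reaching the monolithic optimum are given in \cite{KMS10,KMS16,KLS19}. All these procedures start from a conditionally decomposable specification and a coordinator fixed in advance. They need not return the best behavior that local supervisors can achieve \cite[Example~2]{KMS16}, and coordinators that influence the plant are left for future work in \cite{KMS16}. There is also an obstacle familiar from decentralized control \cite{OvS00}: deterministic local supervisors have, in general, several incomparable maximal behaviors.

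  We remove this obstacle by letting the coordinator generate events of its own, called announcements. The local supervisors receive them and cannot refuse them. Nobody observes any additional plant event, and no uncontrollable event is disabled. We construct a finite-state scheme that is least restrictive among \emph{all} safe and nonblocking schemes of this kind, including those with infinite memory and those without announcements (Theorem~\ref{main}). The observer and OCC assumptions are dropped, together with either one of the two assumptions on the specification.
  \begin{itemize}
    \item If the specification is regular and prefix-closed, it need not be conditionally decomposable. A solution then exists whenever a monolithic one does.
    \item If the specification is regular and conditionally decomposable, and the coordinator observes all shared events, it need not be prefix-closed. The whole closed loop is then nonblocking. Global state constraints, such as mutual exclusion, may be added.
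  \end{itemize}
  The two assumptions cannot both be dropped, because the problem becomes undecidable. The improvement is strict: Examples~\ref{ex1} and~\ref{ex2} reach the monolithic optimum where no scheme without announcements does, and in the second example no such scheme is even nonblocking. We also replace the sufficient conditions for optimality of a fixed coordinator in \cite[Theorem~27]{KMS10} by a necessary and sufficient condition on the plant. The gain is in permissiveness and generality; we do not claim that our synthesis is cheaper than monolithic synthesis.

  Several ideas come from other work. Nondeterministic control was used to obtain supremal solutions under partial observation in \cite{Inan,KJZQ}, and it was studied for decentralized supervisors in \cite{QK}. A public random signal is known as a correlation device \cite{BHZ}; see \cite{BHT} for recent work on shared randomness. A coordinator that issues prescriptions from common information, and the factorization of its estimate, appear in decentralized stochastic control \cite{NMT,Mah}. The fixed point of Section~\ref{sec:nb} is modeled on the one for almost-sure winning under imperfect information \cite{CDHR}.

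  Section~\ref{sec:prelim} fixes the notation and recalls the theorem of \cite{KMS10}. Section~\ref{sec:concepts} defines coordination schemes. Section~\ref{sec:synthesis} states the problem and the main theorem, which is proven in Section~\ref{sec:sup}. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Modular discrete-event systems and\\ coordination control}\label{sec:prelim}
  A \emph{generator} $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. The prefix closure of a language $M$ is $\overline{M}$. A \emph{projection} erases the events outside a given set. The \emph{synchronous product} $M_1\|\cdots\|M_n$ consists of the words whose projection to the event set of $M_i$ lies in $M_i$, for every $i$.

  The plant consists of generators $G_1,\dots,G_n$ over event sets $E_1,\dots,E_n$. We write
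  \[
    E=E_1\cup\dots\cup E_n\,,\qquad L_i=L(G_i)\,,\qquad L=L_1\|\cdots\|L_n\,.
  \]
  The set $E$ is partitioned into controllable events $E_c$ and uncontrollable events $E_u$. A set $E_k\subseteq E$ of \emph{coordinator events} is fixed; the letter $k$ is a label. Put $E_{i+k}=E_i\cup E_k$, $E_{k,u}=E_k\cap E_u$, and $E_{i+k,u}=E_{i+k}\cap E_u$. The projections to $E_k$ and $E_{i+k}$ are $P_k$ and $P_{i+k}$.

  We call the subsystems \emph{conditionally independent} if $E_i\cap E_j\subseteq E_k$ for $i\neq j$. The events of $E_i\setminus E_k$ are then \emph{private} to $G_i$. A language $K$ is \emph{conditionally decomposable} if $K=P_{1+k}(K)\|\cdots\|P_{n+k}(K)$. Equivalently, $K$ is a product of some languages over $E_{1+k},\dots,E_{n+k}$.

  A language $M$ is \emph{controllable} with respect to a prefix-closed language $N$ if $\overline{M}E_u\cap N\subseteq\overline{M}$. The supremal controllable sublanguage of $K\cap N$ is $\supc(K,N)$. We omit $N$ when $N=L$. Specifications are sublanguages of $L$.

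  In \cite{KMS10} a coordinator $G_k$ over $E_k$, with language $L_k$, is part of the plant. Whenever such a generator is prescribed, we count it among the subsystems. A language $M\subseteq L$ is then \emph{conditionally controllable} if $P_k(M)$ is controllable with respect to $L_k$ and each $P_{i+k}(M)$ is controllable with respect to $L_i\|\overline{P_k(M)}$. This is the simplified, equivalent form given in \cite{KMS15}. By the first condition, $\overline{P_k(M)}$ allows every uncontrollable event that $L_k$ allows. The definition therefore amounts to
  \begin{equation}\label{cc}
    P_{i+k}(M)\text{ is controllable with respect to }L_i\|L_k\,,\text{ for every }i\,,
  \end{equation}
  where the index of $G_k$ gives the first condition. The union $\supcc(K)$ of all conditionally controllable sublanguages of $K$ is conditionally controllable. The following result is recalled for comparison only.

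  \begin{theorem}[{\cite[Theorem~22 and Corollary~23]{KMS10}}]
    Let the plant consist of $G_1$, $G_2$, $G_k$ with $E_1\cap E_2\subseteq E_k$, and let $K\subseteq L$ be prefix-closed and conditionally decomposable. Suppose that the projection from $E_{i+k}^*$ to $E_k^*$ is an observer and OCC for $L_i\|E_k^*$, for $i=1,2$. With $M_k=\supc(P_k(K),L_k)$,
    \[
      \supcc(K)=M_k\,\|\,\supc(P_{1+k}(K),L_1\|M_k)\,\|\,\supc(P_{2+k}(K),L_2\|M_k)\,.
    \]
  \end{theorem}

\section{Concepts}\label{sec:concepts}
  Let $D$ be a set disjoint from $E$, whose elements are called \emph{announcements}. On words over $E\cup D$, the projections $P_k$ and $P_{i+k}$ \emph{keep} all announcements. The projection that erases the announcements is denoted by $\pi$.

  \begin{definition}
    A \emph{(coordination) scheme} is a tuple $\sigma=(D,C,S_1,\dots,S_n)$, where the \emph{coordinator} $C\subseteq(E_k\cup D)^*$ and the \emph{local supervisors} $S_i\subseteq(E_{i+k}\cup D)^*$ are nonempty prefix-closed languages such that
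    \[
      C\,E_{k,u}\subseteq C\qquad\text{and}\qquad S_i\,(E_{i+k,u}\cup D)\subseteq S_i\,.
    \]
    Its \emph{closed loop} and its \emph{behavior} are
    \[
      Z(\sigma)=L\,\|\,C\,\|\,S_1\|\cdots\|S_n\qquad\text{and}\qquad B(\sigma)=\pi(Z(\sigma))\,.
    \]
    The scheme is \emph{finite} if $D$ is finite and $C,S_1,\dots,S_n$ are regular. It is \emph{plain} if $D=\emptyset$.
  \end{definition}

  The language $C$ plays the role of the supervised coordinator $L(S_k/G_k)$ of \cite{KMS10}, and the closed loops of that paper are those of plain schemes. A local supervisor is specified by saying when it enables each controllable event. Since it cannot disable announcements, it cannot use them to send messages. When $C$ allows several announcements, any of them may occur.

  The next class of specifications extends the conditionally decomposable ones.

  \begin{definition}\label{def:state}
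    Let $H_i$ be a generator over $E_{i+k}$ with state set $Q_i$ and with $L(H_i)=L_i\|E_k^*$, for $i=1,\dots,n$. Their product $H$ generates $L$. Denote its state set by $Q=Q_1\times\dots\times Q_n$, its transition function by $\delta$, and its initial state by $q^0$. A specification $K$ is \emph{state-based} if there are such generators, a set $\Delta\subseteq Q\times E$ of \emph{legal} transitions, and a set $Q_m\subseteq Q$ such that $K$ consists of the words of $L$ whose path in $H$ uses only legal transitions and ends in $Q_m$.
  \end{definition}

  Every regular conditionally decomposable $K\subseteq L$ is effectively state-based. Indeed, let $H_i$ be the product of $G_i$ with a complete automaton for $P_{i+k}(K)$, let $\Delta=Q\times E$, and let $Q_m$ consist of the states in which all these automata accept. In general, neither $\Delta$ nor $Q_m$ has to be a product.

\section{Control synthesis with a broadcasting\\ coordinator}\label{sec:synthesis}
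  \begin{prob}
    Let the plant, the set $E_k$, and a specification $K\subseteq L$ be given. A scheme $\sigma$ \emph{solves} $K$ if every $z\in Z(\sigma)$ has an extension $zz'\in Z(\sigma)$ with $\pi(zz')\in K$. The \emph{supremal achievable sublanguage} of $K$ is
    \[
      \supa(K)=\bigcup\,\{B(\sigma)\cap K\mid\sigma\text{ solves }K\}\,.
    \]
    The task is to compute this language and to find an \emph{optimal} scheme, that is, a scheme $\sigma$ that solves $K$ and satisfies $B(\sigma)\cap K=\supa(K)$.\hfill$\diamond$
  \end{prob}

  If $\sigma$ solves $K$, then $B(\sigma)=\overline{B(\sigma)\cap K}\subseteq\overline{K}$. Thus a solution is safe and nonblocking, and the behavior of an optimal scheme contains that of every solution. Nonblockingness is required before the announcements are erased, so no announcement can lead to blocking. A solution exists if and only if $\supa(K)\neq\emptyset$. For prefix-closed $K$, solving $K$ simply means $B(\sigma)\subseteq K$.

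\subsection{Auxiliary results}
  We first relate $\supa(K)$ to the known supremal languages.

  \begin{lem}\label{basic}
    Let $K\subseteq L$.
    \begin{enumerate}
      \item[(a)] The behavior of every scheme is controllable, and $\supa(K)\subseteq\supc(K)$.
      \item[(b)] If $M\subseteq K$ is controllable and $\overline{M}$ is conditionally decomposable, then $M\subseteq\supa(K)$.
      \item[(c)] If $G_k$ is prescribed and $K$ is prefix-closed and conditionally decomposable, then $\supcc(K)\subseteq\supa(K)$.
    \end{enumerate}
  \end{lem}
  \begin{proof}
    (a) If $z\in Z(\sigma)$, $u\in E_u$, and $\pi(z)u\in L$, then $zu\in Z(\sigma)$. Hence $B(\sigma)$ is controllable. If $\sigma$ solves $K$, then $B(\sigma)\cap K$ has closure $B(\sigma)$ and is controllable too.

    (b) Assume $M\neq\emptyset$, and take the plain scheme with $C=E_k^*$ and $S_i=P_{i+k}(\overline{M})E_{i+k,u}^*$. Its closed loop contains $\overline{M}$. Conversely, let $s\in\overline{M}$ and let $sa$ be in the closed loop. If $a\in E_u$, then $sa\in\overline{M}$ by controllability. If $a\in E_c$, then $P_{i+k}(sa)\in P_{i+k}(\overline{M})$ for all $i$, and $sa\in\overline{M}$ by decomposability. So the closed loop is $\overline{M}$, and the scheme solves $K$.

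    (c) Let $M=\supcc(K)$. The product of the languages $P_{i+k}(\overline{M})$ lies between $\overline{M}$ and $K$ and has the same projections as $\overline{M}$. It is thus conditionally controllable, and it equals $M$. If $s\in M$, $u\in E_u$, and $su\in L$, then (\ref{cc}) gives $P_{i+k}(su)\in P_{i+k}(M)$ for all $i$, whence $su\in M$. Now apply (b).
  \end{proof}

  For prefix-closed specifications, part (b) also covers the product of the relaxed supervisors of \cite{KMS16}, which is controllable by Theorem~6 of that paper.

  For a scheme $\sigma$, put $Z_i=L_i\|S_i\|C\subseteq(E_{i+k}\cup D)^*$. Then $Z(\sigma)=Z_1\|\cdots\|Z_n$.

  \begin{lem}\label{merge}
    If $x\in Z_i$, $g\in D^*$, and $P_k(x)g\in C$, then $xg\in Z_i$. If the subsystems are conditionally independent and the words $x_i\in Z_i$, $i=1,\dots,n$, have the same image $h$ under $P_k$, then there is $z\in Z(\sigma)$ with $P_{i+k}(z)=x_i$ for all $i$.
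  \end{lem}
  \begin{proof}
    The first claim follows from $S_iD\subseteq S_i$. For the second, each $x_i$ is $h$ with a segment of private events inserted before, between, and after its letters. At each of these places, insert the $n$ segments one after another.
  \end{proof}

  \begin{rem}
    For conditionally independent subsystems, the closed loop $Z=Z(\sigma)$ fits the framework of \cite{KMS10}. Regard the announcements as uncontrollable coordinator events and take $P_k(Z)$ as the coordinator language. Then $Z$ is conditionally decomposable. It also satisfies (\ref{cc}): if $x\in P_{i+k}(Z)$, $a\in E_{i+k,u}\cup D$, and $xa\in L_i\|P_k(Z)$, then $xa\in Z_i$, and $xa\in P_{i+k}(Z)$ by Lemma~\ref{merge}.
  \end{rem}

  \begin{lem}\label{binary}
    From a finite scheme that solves $K$ one can construct a finite scheme with two announcements that solves $K$ and has the same behavior.
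  \end{lem}
  \begin{proof}
    Let $\sigma$ be the given scheme, and choose an injective code $c:D\to\{0,1\}^\ell$. For a word $z$ over $E\cup\{0,1\}$, define $\theta(z)$ as follows. Group its bits into consecutive blocks of length $\ell+1$, disregarding the plant events between them. Replace the last bit of each block of the form $c(d)1$ by $d$, and erase all other bits.

    The map $\theta$ is computed by a finite transducer, commutes with $P_k$ and $P_{i+k}$, and satisfies $\pi\theta=\pi$. Appending a plant event to $z$ appends it to $\theta(z)$, and appending a bit appends at most one announcement. Therefore $\theta^{-1}(C)$ and the languages $\theta^{-1}(S_i)$ form a finite scheme with closed loop $\theta^{-1}(Z(\sigma))$.

    For all $z$ and all $w\in(E\cup D)^*$ there is $w'$ with $\theta(zw')=\theta(z)w$: complete the current block by zeros, and then write $w$ with each $d$ replaced by $c(d)1$. Hence the new scheme has the same behavior and solves $K$.
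  \end{proof}

\subsection{Existence of optimal schemes}
  The main result of the paper can now be stated.

  \begin{theorem}\label{main}
    Let $K\subseteq L$ be regular, and assume one of the following.
    \begin{enumerate}
      \item[(A)] $K$ is prefix-closed.
      \item[(B)] The subsystems are conditionally independent, and $K$ is conditionally decomposable or, more generally, given as a state-based specification.
    \end{enumerate}
    Then $\supa(K)$ is regular and computable. If it is nonempty, then an optimal finite scheme with two announcements can be constructed.
  \end{theorem}

  By Lemma~\ref{binary}, it suffices to compute $\supa(K)$ and some optimal finite scheme. This is done in Theorem~\ref{safety} for case (A) and in Theorem~\ref{nonblocking} for case (B).

\section{Supremal achievable sublanguages}\label{sec:sup}
\subsection{Computation for prefix-closed specifications}
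  The coordinator will announce a word of the plant letter by letter. Each local supervisor follows the announced word until it sees a deviation, and from then on it disables all its controllable events.

  Let $\hat E=\{\hat a\mid a\in E\}$ be the set of announcements. Let $\rho$ be the morphism that erases the plant events and maps $\hat a$ to $a$. For $s=a_1\dots a_m\in E^*$, put $\tilde s=\hat a_1a_1\dots\hat a_ma_m$. For $A\subseteq E$, define
  \[
    R(A)=\overline{\bigl(\{\hat aa\mid a\in A\}\cup\{\hat a\mid a\in E\setminus A\}\bigr)^*}\,.
  \]
  Directly from this definition, for $\alpha\in\{k,1+k,\dots,n+k\}$,
  \begin{equation}\label{script}
    x\in R(E_\alpha)\text{ and }\rho(x)\text{ is a prefix of }s\quad\Longrightarrow\quad x\text{ is a prefix of }P_\alpha(\tilde s)\,.
  \end{equation}
  The local supervisors, and their closed loop under a coordinator that allows everything, are
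  \[
    W_i=R(E_{i+k})\,(E_{i+k,u}\cup\hat E)^*\qquad\text{and}\qquad Y=L\,\|\,W_1\|\cdots\|W_n\,.
  \]
  A word of $W_i$ that ends with a controllable event belongs to $R(E_{i+k})$. The language $W_i$ depends only on the event sets. It has a generator with $|E_{i+k}|+2$ states: an idle state, one state for each awaited event, and one state entered after a deviation.

  The next lemma shows that no scheme can avoid the deviations that these supervisors allow.

  \begin{lem}\label{forced}
    Let $\sigma$ be any scheme and let $y\in Y$. If $\rho(y)\in B(\sigma)$, then $\pi(y)\in B(\sigma)$.
  \end{lem}
  \begin{proof}
    Let $s=\rho(y)=a_1\dots a_m$, and choose $z=g_1a_1\dots g_ma_m\in Z(\sigma)$ with $g_j\in D^*$. Let $\varphi$ replace the $j$th announcement of a word by $g_j$, for all $j\le m$. This map preserves prefixes, commutes with $P_k$ and $P_{i+k}$, and satisfies $\varphi(\tilde s)=z$. Write $y=y'y''$, where $y'$ is the longest prefix with $P_k(y')\in R(E_k)$.

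    We claim that $\varphi(y')\in Z(\sigma)$. By (\ref{script}), $P_k(\varphi(y'))$ is a prefix of $P_k(z)$, so it lies in $C$. Next, $P_{i+k}(y')=xv$ with $x\in R(E_{i+k})$ and $v\in(E_{i+k,u}\cup\hat E)^*$. By (\ref{script}), $P_{i+k}(\varphi(y'))$ is a prefix of $P_{i+k}(z)$ followed by a word over $E_{i+k,u}\cup D$, so it lies in $S_i$. Finally, $\pi(\varphi(y'))=\pi(y')\in L$. This proves the claim, and $\pi(y')\in B(\sigma)$.

    Let $p$ be a prefix of $y$ that ends with a controllable event, say from $E_i$. Then $P_{i+k}(p)\in R(E_{i+k})$, and hence $P_k(p)\in R(E_k)$. So $p$ is a prefix of $y'$. It follows that $\pi(y'')\in E_u^*$. Since $\pi(y)\in L$ and $B(\sigma)$ is controllable, $\pi(y)\in B(\sigma)$.
  \end{proof}

  \begin{theorem}\label{safety}
    Let $K\subseteq L$ be prefix-closed, and put $V=\rho(Y\setminus\pi^{-1}(K))$. Then
    \[
      \supa(K)=L\setminus V\,.
    \]
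    This language is nonempty if and only if $\supc(K)$ is nonempty. In that case the supervisors $W_1,\dots,W_n$ and the coordinator
    \[
      C=\{h\in(E_k\cup\hat E)^*\mid\rho(h)\notin V\}
    \]
    form an optimal scheme. If $K$ is regular, this scheme is finite and computable.
  \end{theorem}
  \begin{proof}
    Let $\sigma$ solve $K$ and let $s\in B(\sigma)$. By Lemma~\ref{forced}, every $y\in Y$ with $\rho(y)=s$ satisfies $\pi(y)\in B(\sigma)\subseteq K$. Thus $s\notin V$, and $\supa(K)\subseteq L\setminus V$.

    Since $Y\hat E\subseteq Y$, we have $VE^*=V$. The words of $Y$ without announcements are those of $L\cap E_u^*$. Hence $\eps\notin V$ if and only if $L\cap E_u^*\subseteq K$, that is, if and only if $\supc(K)\neq\emptyset$. If $\eps\in V$, then $L\setminus V=\emptyset$ and we are done.

    Otherwise, $C$ is nonempty and prefix-closed, and it disables no plant event. We obtain a scheme with closed loop $\{y\in Y\mid\rho(y)\notin V\}$. Its behavior is contained in $K$ by the definition of $V$. For each $s\in L\setminus V$, the word $\tilde s$ is in the closed loop. So the scheme solves $K$ and its behavior contains $L\setminus V$, which proves the formula and optimality. All the operations used preserve regularity effectively.
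  \end{proof}

  If $K$ has a generator with $\kappa$ states and $G_i$ has $m_i$ states, then $V$ is accepted by a nondeterministic automaton with at most $(\kappa+1)(|E|+2)^nm_1\cdots m_n$ states. For fixed $n$, the coordinator therefore has at most exponential size. In the setting of \cite{KMS10}, it can be obtained from local projections without forming $L$.

  \begin{cor}
    Let the subsystems be conditionally independent, and let $K\subseteq L$ be prefix-closed and conditionally decomposable. With $Y_i=L_i\|W_i$,
    \[
      V=\rho\Bigl(\,\bigcap_{j=1}^nP_k(Y_j)\ \cap\ \bigcup_{i=1}^nP_k\bigl(Y_i\setminus\pi^{-1}(P_{i+k}(K))\bigr)\Bigr)\,.
    \]
  \end{cor}
  \begin{proof}
    A word $y\in Y=Y_1\|\cdots\|Y_n$ satisfies $\pi(y)\notin K$ if and only if $\pi(P_{i+k}(y))\notin P_{i+k}(K)$ for some $i$. Moreover, $\rho(y)=\rho(P_k(y))$. The formula follows from Lemma~\ref{merge}.
  \end{proof}

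  A supervisor $W_i$ never resumes after a deviation. This is acceptable only because a prefix-closed specification demands no progress. Nonblocking control needs a different construction.

\subsection{Computation for state-based specifications}\label{sec:nb}
  In this subsection the subsystems are conditionally independent and $K$ is state-based, with the notation of Definition~\ref{def:state}. A private event of $G_i$ depends on and changes only the $i$th coordinate of a state.

  A \emph{box} is a nonempty set $X=X_1\times\dots\times X_n\subseteq Q$ such that each $X_i$ is closed under the transitions of $H_i$ on private uncontrollable events. Each nonempty set $N\subseteq Q$ lies in a least box $[N]$, namely the product of the closures of its coordinate projections. Put $X^0=[\{q^0\}]$.

  A \emph{configuration} is a pair $(q,X)$, where $X$ is a box and $q\in X$. It stands for the actual state and the estimate of the coordinator. If $\delta(q,a)$ is defined, let
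  \[
    I(q,X,a)=
    \begin{cases}
      \{p\in X\mid\delta(p,a)\text{ is defined}\} & \text{if }a\in E_u\,,\\
      \{p\in X\mid p_i=q_i\text{ whenever }a\in E_{i+k}\} & \text{if }a\in E_c\,.
    \end{cases}
  \]
  These are the states in which $a$ cannot be prevented once it is allowed in $q$. Writing $I$ for this set, the \emph{move} on $a$ leads from $(q,X)$ to the configuration $(\delta(q,a),X')$, where
  \begin{equation}\label{move}
    X'=
    \begin{cases}
      [\delta(I,a)] & \text{if }a\in E_k\,,\\
      [X\cup\delta(I,a)] & \text{if }a\notin E_k\,.
    \end{cases}
  \end{equation}
  If $a\in E_k\cap E_c$, then $I=\{q\}$. If $a$ is private to $G_i$, then $X'_j=X_j$ for $j\neq i$; if it is also uncontrollable, then $X'=X$.

  \begin{definition}
    Let $\F$ be a family of boxes. The above move is \emph{$\F$-admissible} if $X,X'\in\F$ and $I\times\{a\}\subseteq\Delta$. The family is \emph{stable} if, for all $X\in\F$ and $q\in X$,
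    \begin{enumerate}
      \item[(S1)] every move from $(q,X)$ on an uncontrollable event is $\F$-admissible, and
      \item[(S2)] some sequence of $\F$-admissible moves, possibly empty, leads from $(q,X)$ to a configuration whose state is in $Q_m$.
    \end{enumerate}
  \end{definition}

  An admissible move stays admissible when the family grows. Start from all boxes and repeatedly delete a box that violates (S1) or (S2) with respect to the current family. No member of a stable family is ever deleted, so the process ends with the greatest stable family $\F^*$.

  If $X^0\in\F^*$, let $G^*$ be the generator whose states are the configurations, whose initial state is $(q^0,X^0)$, whose transitions are the $\F^*$-admissible moves, and whose marked states are the configurations with state in $Q_m$. We first show that it bounds every solution.

  \begin{lem}\label{complete}
    If $\sigma$ solves $K$, then $X^0\in\F^*$ and $B(\sigma)\cap K\subseteq L_m(G^*)$.
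  \end{lem}
  \begin{proof}
    Write $Z=Z(\sigma)$ and $q(z)=\delta(q^0,\pi(z))$. For $h\in P_k(Z)$, let $U_i(h)$ be the set of states of $H_i$ reached by the words $\pi(x)$ with $x\in Z_i$ and $P_k(x)=h$. Since uncontrollable events are never disabled, $U(h)=U_1(h)\times\dots\times U_n(h)$ is a box. By Lemma~\ref{merge},
    \begin{align}
      U(h)&=\{q(z)\mid z\in Z,\ P_k(z)=h\}\,,\label{est}\\
      U(h)&\subseteq U(hd)\qquad\text{if }d\in D\text{ and }hd\in P_k(Z)\,.\label{grow}
    \end{align}
    Let $\F$ consist of all boxes contained in some $U(h)$. Say that a configuration $(q,X)$ \emph{fits} a word $z\in Z$ if $q=q(z)$ and $X\subseteq U(P_k(z))$.

    \smallskip\noindent
    \emph{Claim.} If $(q,X)$ fits $z$, $a\in E$, and $za\in Z$, then the move on $a$ is $\F$-admissible and its target fits $za$.

    \smallskip
    Let $h=P_k(z)$ and $p\in I=I(q,X,a)$. For each $i$, choose $x_i\in Z_i$ such that $P_k(x_i)=h$ and $\pi(x_i)$ leads $H_i$ to $p_i$. If $a$ is controllable and $a\in E_{i+k}$, then $p_i=q_i$, and we choose $x_i=P_{i+k}(z)$. Lemma~\ref{merge} gives $z_p\in Z$ with projections $x_i$, so that $q(z_p)=p$.

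    We have $z_pa\in Z$. For uncontrollable $a$, this holds because $\delta(p,a)$ is defined. For controllable $a$, each $P_{i+k}(z_pa)$ is either $P_{i+k}(za)$ or $x_i$, and so it lies in $Z_i$.

    Since $\sigma$ solves $K$, the word $\pi(z_pa)$ is in $\overline{K}$, and thus $(p,a)\in\Delta$. Since $P_k(z_pa)=P_k(za)$, equation (\ref{est}) gives $\delta(p,a)\in U(P_k(za))$. Hence the box $U(P_k(za))$ contains $\delta(I,a)$. If $a\notin E_k$, this box is $U(h)$ and contains $X$ as well. By (\ref{move}) it contains $X'$, which proves the claim.

    \smallskip
    By (\ref{grow}), a configuration that fits $z$ also fits $zd$ whenever $d\in D$ and $zd\in Z$. Together with the claim, this shows that if $(q,X)$ fits $z$ and $zz'\in Z$, then $\pi(z')$ labels a sequence of $\F$-admissible moves from $(q,X)$.

    Let $X\in\F$ and $q\in X$. By (\ref{est}), the configuration $(q,X)$ fits some $z\in Z$. Taking for $z'$ an uncontrollable event defined at $q$ gives (S1). Taking $z'$ with $zz'\in Z$ and $\pi(zz')\in K$ gives (S2). So $\F$ is stable and $\F\subseteq\F^*$. Finally, $(q^0,X^0)$ fits $\eps$. Hence $X^0\in\F^*$ and $B(\sigma)\subseteq L(G^*)$, and the words of $B(\sigma)\cap K$ end in marked states.
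  \end{proof}

  The bound is attained by a coordinator that permits one controllable event at a time.

  \begin{lem}\label{sound}
    If $X^0\in\F^*$, then one can construct a finite scheme $\sigma$ that solves $K$ and satisfies $L_m(G^*)\subseteq B(\sigma)\cap K$.
  \end{lem}
  \begin{proof}
    Admissibility refers to $\F^*$. Let $D=Q\times E_c$. The \emph{permit} of a word $x$ is the last letter of $P_k(x)$, provided that this letter is an announcement. The supervisor $S_i$ enables a controllable event $a\in E_{i+k}$ after $x$ if and only if $x$ has a permit $(q,a)$ and $\pi(x)$ leads $H_i$ to $q_i$.

    The coordinator stores the permit and a box of $\F^*$, initially $X^0$. When its box is $X$, it acts as follows.
    \begin{enumerate}
      \item[(i)] It allows the announcement $(q,a)$ if and only if $q\in X$ and there is an admissible move from $(q,X)$ on $a$. If $a$ is private, its box becomes the target box of this move. If $a\in E_k$, its box remains $X$.
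      \item[(ii)] It allows $a\in E_k\cap E_c$ if and only if the permit is $(q,a)$ for some $q$. Its box becomes $[\{\delta(q,a)\}]$, which is in $\F^*$ by (i).
      \item[(iii)] It allows every $u\in E_{k,u}$. If $\delta(X,u)\neq\emptyset$, its box becomes $[\delta(X,u)]$, which is in $\F^*$ by (S1). Otherwise its box remains $X$.
    \end{enumerate}
    This defines a finite scheme $\sigma$. For $z\in Z(\sigma)$, let $q(z)=\delta(q^0,\pi(z))$, and let $X(z)$ be the box of the coordinator after $P_k(z)$.

    We prove by induction that $q(z)\in X(z)$ and that $\pi(z)$ uses only legal transitions. This holds for $z=\eps$. It is preserved by announcements, which never shrink the box. Let $za\in Z(\sigma)$ with $a\in E$, and put $p=q(z)$.
    \begin{itemize}
      \item Let $a\in E_u$. The move from $(p,X(z))$ on $a$ is admissible by (S1), so $(p,a)\in\Delta$. Its target is $(q(za),X(za))$.
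      \item Let $a\in E_k\cap E_c$, with permit $(q,a)$. All supervisors enable $a$, so $p=q$. The transition is legal by (i), and $\delta(p,a)\in X(za)$ by (ii).
      \item Let $a\in E_c$ be private to $G_i$, with permit $(q,a)$. Let $X$ be the box just before this permit was announced. The move from $(q,X)$ on $a$ is admissible, and its target box is $X(z)=X(za)$. We have $p_i=q_i$ because $S_i$ enables $a$, and $p_j\in X(z)_j=X_j$ for $j\neq i$. Thus $p\in I(q,X,a)$. Consequently $(p,a)\in\Delta$ and $\delta(p,a)\in X(za)$.
    \end{itemize}
    This completes the induction.

    Now let $z\in Z(\sigma)$, and consider an admissible move from $(q(z),X(z))$ on $a$. Put $z'=a$ if $a\in E_u$, and $z'=(q(z),a)\,a$ if $a\in E_c$. By the construction, $zz'\in Z(\sigma)$ and $(q(zz'),X(zz'))$ is the target of the move. So every sequence of admissible moves can be executed after $z$. By (S2) and the legality of all transitions, $z$ has an extension whose image under $\pi$ is in $K$. Hence $\sigma$ solves $K$. Taking $z=\eps$ gives $L_m(G^*)\subseteq B(\sigma)\cap K$.
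  \end{proof}

  \begin{theorem}\label{nonblocking}
    Let the subsystems be conditionally independent, let $K$ be state-based, and put $m=|Q_1|+\dots+|Q_n|$. Some scheme solves $K$ if and only if $X^0\in\F^*$. In that case
    \[
      \supa(K)=L_m(G^*)\,,
    \]
    and the scheme of Lemma~\ref{sound} is optimal. The test and the construction take time $2^{O(m)}|E|^{O(1)}$.
  \end{theorem}
  \begin{proof}
    Apart from the time bound, the statement combines Lemmas~\ref{complete} and~\ref{sound}. There are at most $2^m$ boxes and at most $2^m$ states in $Q$. Each of the at most $2^m$ deletions requires a reachability computation in the graph of configurations. The generators of the scheme have size polynomial in $2^m$ and $|E|$.
  \end{proof}

  The proof of Theorem~\ref{main} is now complete.

  \begin{rem}
    As usual, nonblockingness means that $K$ remains reachable. Here the path to $K$ may use later choices of the coordinator. These need no knowledge of the private events: if every transition of the finite closed loop is taken with a fixed positive probability, then a word of $K$ is completed with probability one.
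  \end{rem}

\subsection{Comparison with monolithic synthesis}
  An optimal scheme reaches $\supc(K)$ whenever any scheme does. To see what this adds, we first determine exactly when a fixed coordinator is enough. Theorem~27 of \cite{KMS10} gives sufficient conditions for the following property.

  \begin{theorem}\label{fixed}
    Let $G_k$ be prescribed. The equality $\supcc(K)=\supc(K)$ holds for all regular, prefix-closed, conditionally decomposable $K\subseteq L$ if and only if the following holds for every $i$, including the index of $G_k$.
    \begin{quote}
      If $s\in L$ is empty or ends with a controllable event of $E_{i+k}$, and $v\in E_{i+k,u}^*$ satisfies $P_{i+k}(s)v\in L_i\|L_k$, then there is $w\in E_u^*$ with $sw\in L$ and $P_{i+k}(w)=v$.
    \end{quote}
  \end{theorem}
  \begin{proof}
    Assume the condition, and let $M=\supc(K)$, which is prefix-closed. Let $t\in M$, $u\in E_{i+k,u}$, and $P_{i+k}(t)u\in L_i\|L_k$. Let $s$ be the longest prefix of $t$ that is empty or ends with a controllable event of $E_{i+k}$. Then $P_{i+k}(t)u=P_{i+k}(s)v$ with $v\in E_{i+k,u}^*$. The condition gives a word $w$, and $sw\in M$ by controllability. Thus $P_{i+k}(t)u\in P_{i+k}(M)$. So $M$ satisfies (\ref{cc}) and $M\subseteq\supcc(K)$. Lemma~\ref{basic} gives the other inclusion.

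    Conversely, assume the equality, and let $i$, $s$, $v$ be as in the condition. The language $N=\overline{\{s\}}E_u^*\cap L$ is prefix-closed and controllable. Put $K=P_{1+k}(N)\|\cdots\|P_{n+k}(N)$. Then $N\subseteq\supc(K)\subseteq K\subseteq L$, and so $P_{i+k}(\supc(K))=P_{i+k}(N)$. By the equality and (\ref{cc}), this language contains $P_{i+k}(s)v$. Hence $P_{i+k}(s)v=P_{i+k}(s'w)$, where $s'$ is a prefix of $s$, $w\in E_u^*$, and $s'w\in L$. Counting the controllable events on both sides gives $s'=s$, and then $P_{i+k}(w)=v$.
  \end{proof}

  With announcements, the monolithic optimum is reached in the following cases, whatever the projections of the plant are.

  \begin{theorem}\label{optimal}
    We have $\supa(K)=\supc(K)$ in each of the following cases.
    \begin{enumerate}
      \item[(a)] $K$ is prefix-closed and $E_c\subseteq E_k$.
      \item[(b)] The subsystems are conditionally independent, $K$ is state-based, and $M=\overline{\supc(K)}$ has this property: if $a\in E_c$ is private to $G_i$, $sa\in M$, $s'\in M$, and $P_{i+k}(s)=P_{i+k}(s')$, then $s'a\in M$.
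    \end{enumerate}
  \end{theorem}
  \begin{proof}
    By Lemma~\ref{basic}, only $\supc(K)\subseteq\supa(K)$ has to be shown. We may assume $\supc(K)\neq\emptyset$.

    (a) Let $s\in\supc(K)$, $y\in Y$, and $\rho(y)=s$. Let $p$ be the longest prefix of $y$ that is empty or ends with a controllable event, and put $t=\rho(p)$. A controllable event belongs to every $E_{i+k}$. Hence $P_{i+k}(p)\in R(E_{i+k})$ and, by (\ref{script}), $P_{i+k}(p)=P_{i+k}(\tilde t)$ for all $i$. These projections keep all announcements and together cover $E$, so $p=\tilde t$. Thus $\pi(y)\in tE_u^*\cap L\subseteq\supc(K)\subseteq K$. Therefore $s\notin V$, and Theorem~\ref{safety} applies.

    (b) Let $\Delta'\subseteq\Delta$ be the set of transitions of $H$ used by words of $M$. Every $\Delta'$-path from $q^0$ ends in a state that is reached by a word of $M$. From such a state, $Q_m$ is reachable within $\Delta'$, and all uncontrollable transitions are in $\Delta'$. Hence the labels of the $\Delta'$-paths from $q^0$ form the closure of a controllable sublanguage of $K$. By supremality, they are exactly the words of $M$.

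    Take $D=\{(q,a)\in\Delta'\mid a\in E_k\cap E_c\}$ and $C=(E_k\cup D)^*$. Let $S_i$ treat the controllable events of $E_k$ as in the proof of Lemma~\ref{sound}. Let it enable a private controllable event $a$ after $x$ if and only if $\pi(x)a\in P_{i+k}(M)$.

    No event leads out of $M$. For uncontrollable events this is controllability, and for private controllable events it is the assumption. A controllable event $a\in E_k$ occurs only in a state $q$ with $(q,a)\in\Delta'$. Conversely, let $z$ be a word of the closed loop that leads $H$ to $q$, and let $\pi(z)a\in M$. Then $za$ or $z\,(q,a)\,a$ is in the closed loop. So the scheme solves $K$ and has behavior $M$.
  \end{proof}

  The property in (b) puts no restriction on decisions about coordinator events. It holds if $E_c\subseteq E_k$, and it holds if $M$ is conditionally decomposable.

\subsection{Two examples}
  \begin{exmp}\label{ex1}
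    Let $E_i=\{c_i,u\}$ and $L_i=\overline{\{c_iu\}}$, for $i=1,2$, with $E_k=E_u=\{u\}$. The specification $K=\overline{\{c_1c_2,c_2c_1\}}$ is conditionally decomposable, and $\supc(K)=\{\eps,c_1,c_2\}$.

    For the usual coordinator $L_k=P_k(L)=\{\eps,u\}$, we get $\supcc(K)=\emptyset$, because $\{\eps\}$ is not controllable with respect to $L_k$. The relaxed supervisors $\supc(P_{i+k}(K),L_i\|L_k)$ of \cite{KMS16} give $\{\eps\}$. Now let the coordinator make at most one announcement from $\{d_1,d_2\}$, and let $S_i$ enable $c_i$ only after $d_i$. This scheme shows that
    \[
      \supa(K)=\supc(K)=\{\eps,c_1,c_2\}\,.
    \]

    No scheme with $D\subseteq\{d\}$ is optimal. Its closed loop would contain $d^ic_1$ and $d^jc_2$, say with $i\le j$. It would then contain $d^ic_1d^{j-i}c_2u$, which violates $K$. Thus the number two in Theorem~\ref{main} cannot be lowered.
  \end{exmp}

  \begin{exmp}\label{ex2}
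    Let $x,y,j$ range over $\{0,1\}$, and let $\oplus$ be addition modulo two. Let $G_1$ and $G_2$ be trim generators with
    \[
      L_m(G_1)=\{\alpha_xe_jr_x\}\qquad\text{and}\qquad L_m(G_2)=\{\beta_ye_jr_{y\oplus j}\}\,.
    \]
    Put $E_k=\{e_0,e_1,r_0,r_1\}$, $E_c=\{e_0,e_1\}$, and $K=L_m(G_1)\|L_m(G_2)$. After $\alpha_x$ and $\beta_y$, the event $e_j$ leads to a deadlock unless $j=x\oplus y$. The language $K$ is controllable, so $\supa(K)=K$ by Theorem~\ref{optimal}(b). The coordinator announces guesses of $(x,y)$, and both supervisors enable $e_{x\oplus y}$ only when the guess is right.

    No plain scheme solves $K$. The pairs $(x,y)$ for which it enables $e_j$ form a Cartesian product contained in $\{(x,y)\mid x\oplus y=j\}$. There is at most one such pair for each $j$, so at least two of the four pairs end in a deadlock.
  \end{exmp}

\section{Complexity and undecidability}\label{sec:limits}
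  The exponential cost of both constructions cannot be avoided.

  \begin{theorem}
    For every $r\ge1$, there are two conditionally independent subsystems of constant size and a prefix-closed, conditionally decomposable specification with $O(r)$ states that have the following property. In every optimal finite scheme, the numbers of states of generators for $C$, $S_1$, and $S_2$ have product at least $2^r/3$.
  \end{theorem}
  \begin{proof}
    Let $A=\{a,b\}$, $E_k=A\cup\{u\}$, $E_1=E_k\cup\{c\}$, $E_2=E_k\cup\{\tau\}$, and $E_c=\{c\}$. Put $L_1=\overline{A^*cu}$, $L_2=E_2^*$, and
    \[
      K=L_1\,\|\,\bigl(E_2^*\setminus A^*\tau\,(aA^{r-1}b\cup bA^{r-1}a)\,A^*u\,E_2^*\bigr)\,.
    \]
    For $v,w\in A^r$, we claim that $s=vwc$ is in $\supa(K)=L\setminus V$ if and only if $v=w$.

    Suppose that $v$ and $w$ differ at position $j$. Insert $\tau$ into $\tilde s$ before the $j$th announcement, and append $u$. The resulting word is in $Y\setminus\pi^{-1}(K)$, so $s\in V$. Suppose that $v=w$, and that $y\in Y\setminus\pi^{-1}(K)$ satisfies $\rho(y)=s$. Then $y$ contains $u$, and hence $c$. By (\ref{script}) for $E_{1+k}$, the letters of $y$ from $A$ spell $vv$. This word has no two different letters at distance $r$, a contradiction.

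    Hence, in a nondeterministic automaton for $\supa(K)$, accepting runs on the $2^r$ words $vvc$ are in pairwise different states after the first $v$. The product of $G_1$, $G_2$, and the generators of an optimal scheme is such an automaton, with announcements read as silent moves. Here $G_1$ has three states and $G_2$ has one.
  \end{proof}

  For the next result we use safety games with imperfect information. Such a game has finite sets of states, of actions $\Gamma$, and of observations $O$. It has an initial state, a set of bad states, and transitions $(v,\gamma,o,v')$, with at least one transition for each state $v$ and action $\gamma$. A strategy $f:(\Gamma O)^*\to\Gamma$ is winning if no path from the initial state whose actions are chosen by $f$ visits a bad state. Deciding whether a winning strategy exists is EXPTIME-hard \cite{Reif,CDHR,BD}.

  \begin{theorem}
    For conditionally independent subsystems and the specification $K=L_m(G_1)\|\cdots\|L_m(G_n)$, deciding whether some scheme solves $K$ is EXPTIME-complete. It is EXPTIME-hard already for $n=2$.
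  \end{theorem}
  \begin{proof}
    Membership follows from Theorem~\ref{nonblocking}. Given a game, let $E_k=\Gamma\cup O$. The generator $G_1$ has initial state $p$, the single marked state $p'$, and transitions
    \[
      p\xrightarrow{c_\gamma}p_\gamma\xrightarrow{\gamma}p'\xrightarrow{o}p\qquad(\gamma\in\Gamma,\ o\in O)\,.
    \]
    The generator $G_2$ starts in the initial state of the game. For each game transition $t=(v,\gamma,o,v')$ in which $v$ is not bad, it has transitions
    \[
      v\xrightarrow{\gamma}(v,\gamma)\xrightarrow{\tau_t}t\xrightarrow{o}v'\,.
    \]
    All its states except the bad ones are marked. Only the events $c_\gamma$ are controllable.

    If $f$ is winning, take the plain scheme that enables only $c_{f(w)}$ after the coordinator word $w$. No bad state is visited. Moreover, $G_1$ can always be brought to $p'$, and the state of $G_2$ is then marked. So the scheme solves $K$.

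    Conversely, let $\sigma$ solve $K$. The supervisor $S_2$ can disable nothing. By Lemma~\ref{merge}, any word of $Z_1$ and any word of $L_2$ with the same sequence of events from $E_k$ can thus be merged into a word of $Z(\sigma)$.

    We define $f(w)$, together with words $x_w\in Z_1$ whose events from $E_k$ spell $w$, by induction from $x_\eps=\eps$. Suppose that $x_w$ is defined and that some word of $L_2$ projects to $w$. Merge these two words. The result can be extended to a word marked in both subsystems. Hence the word of $L_2$, whichever one was chosen, does not end in a bad state. Moreover, $x_w$ has an extension $x'\in Z_1$ that leads $G_1$ to $p'$ and whose events from $E_k$ spell $w\gamma$, for some $\gamma$. Put $f(w)=\gamma$ and $x_{w\gamma o}=x'o$, for all $o\in O$. Define the remaining values of $f$ arbitrarily. A shortest path that follows $f$ into a bad state would give a word of $L_2$ excluded above. So $f$ is winning.
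  \end{proof}

  Finally, Theorem~\ref{main} does not extend to all regular specifications. Decentralized nonblocking control without announcements is undecidable \cite{Tri,Thi}. The following proof adapts the usual comparison of two independent inputs \cite{PR} to an arbitrary coordinator.

  \begin{theorem}
    It is undecidable whether some scheme solves a given regular specification $K\subseteq L$, even for two subsystems with disjoint event sets and $E_k=\emptyset$.
  \end{theorem}
  \begin{proof}
    Given a finite set $T$ and relations $T_h,T_v\subseteq T^2$, a tiling is a map $t:\mathbb{N}^2\to T$ such that $(t(x,y),t(x+1,y))\in T_h$ and $(t(x,y),t(x,y+1))\in T_v$ for all $x,y$. The existence of a tiling is undecidable \cite{Berger}.

    Let $G_i$ be a trim generator marking $a_i^*b_i^*e_iT_i$, for $i=1,2$. Here $T_i$ is a copy of $T$ consisting of controllable events, and all other events are uncontrollable. Consider the patterns
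    \begin{align*}
      J_0&=(a_1a_2)^*(b_1b_2)^*e_1e_2\,,\\
      J_h&=(a_1a_2)^*a_2(b_1b_2)^*e_1e_2\,,\\
      J_v&=(a_1a_2)^*(b_1b_2)^*b_2e_1e_2\,.
    \end{align*}
    A word of $L_m(G_1)\|L_m(G_2)$ contains one tile $t_1$ of $G_1$ and one tile $t_2$ of $G_2$. Let $K$ consist of the words of this language that satisfy the following: if the projection to $E_u$ is in $J_0$, $J_h$, or $J_v$, then $t_1=t_2$, $(t_1,t_2)\in T_h$, or $(t_1,t_2)\in T_v$, respectively. This language is regular.

    If $t$ is a tiling, then the plain scheme that enables only $t(x,y)$ after $a_i^xb_i^ye_i$ solves $K$.

    Conversely, let $\sigma$ solve $K$. Enumerate the triples $(i,x,y)\in\{1,2\}\times\mathbb{N}^2$. We construct words $h_0=\eps,h_1,h_2,\dots$ of $C\subseteq D^*$, each a prefix of the next. For the $j$th triple $(i,x,y)$, the word $a_i^xb_i^ye_ih_{j-1}$ is in $Z(\sigma)$. Extend it to $z\in Z(\sigma)$ with $\pi(z)\in K$, and put $h_j=P_k(z)$. Then
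    \[
      P_{i+k}(z)=a_i^xb_i^ye_i\,g_j\in Z_i\,,
    \]
    where $g_j$ is $h_j$ with one tile inserted. Call this tile $t_i(x,y)$.

    Take triples $(1,x,y)$ and $(2,x',y')$, where $(x',y')$ is $(x,y)$, $(x+1,y)$, or $(x,y+1)$. By Lemma~\ref{merge}, announcements can be appended to the word of the earlier triple so that both words contain the same sequence of announcements. Interleave their initial parts $a_1^xb_1^ye_1$ and $a_2^{x'}b_2^{y'}e_2$ according to $J_0$, $J_h$, or $J_v$, and merge the remaining parts. This gives a word of $Z_1\|Z_2=Z(\sigma)$. Its image under $\pi$ has no proper extension in $L$, so it belongs to $K$. The first pattern yields $t_1(x,y)=t_2(x,y)$, and the other two then show that $t_1$ is a tiling.
  \end{proof}

\section{Conclusion}\label{sec:conclusion}
  We have synthesized the coordinator together with the local supervisors, allowing it to broadcast events of its own. Whenever a solution exists, a finite scheme with two such events is least restrictive among all safe and nonblocking schemes. This holds for regular prefix-closed specifications, and for state-based specifications of conditionally independent subsystems. Neither the observer property nor OCC is required. For unrestricted regular specifications the problem is undecidable.

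  The supervisors considered here observe all events of their subsystems, and announcements are delivered synchronously. Partial local observations and delayed announcements remain to be studied. It would also be useful to find classes of plants for which an optimal coordinator has polynomial size.

\end{document}
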